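# The Price of Misalignment in Federated Residual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated residual learning, a server and its clients train different parts of one predictor and communicate with delay $\tau$. The most direct form of SGD lets each side use the newest parameters it has. Agarwal, Langford and Wei (2020) were unable to show that this *mis-aligned* rule confines the delay to a lower-order term. We prove that it does not. On smooth convex i.i.d. losses, its worst-case average regret under the best constant step sizes is $\Theta(\tau^{1/4}/\sqrt T)$ for $1\le\tau\le (T/\log T)^{2/3}$. Neither mini-batches nor separate samples for the two sides remove the effect. In contrast, evaluating the server's gradient at a suitably *older* global model gives regret $O(1/\sqrt T+\tau/T)$.

## 1 Introduction

For smooth stochastic problems, delay is usually asymptotically free. SGD with $\tau$-round-old gradients has error $O(1/\sqrt T+\tau/T)$, whereas adversarial losses force regret of order $\sqrt{\tau/T}$. Agarwal, Langford and Wei (2020), henceforth ALW, proved a guarantee of the first kind for federated residual learning, where each prediction combines a global model with a client's local model.

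Their algorithm modifies plain SGD in two ways. It *aligns* the updates, so that the server and the client differentiate each loss at the same pair of models. It also delays the client's updates artificially, so that both sides lag equally. ALW (Section 3.2.1) describe the rules obtained by dropping these modifications and leave their regret open. They suggest that a better analysis might make the second modification unnecessary.

We settle both questions. Alignment is necessary for their guarantee, and the artificial delay is not. The table gives the worst-case regret under the best constant step sizes, for $1\le\tau\le T$ and with the other parameters set to one.

| Update rule | Average regret | Largest delay allowing $O(T^{-1/2})$ |
|---|---|---|
| Mis-aligned | $\Theta(\tau^{1/4}T^{-1/2})+\widetilde\Theta(\tau/T)$ | $O(1)$ |
| Mis-aligned, separate samples | $\Omega(\tau^{2/5}T^{-3/5})$ for $\tau\ge T^{1/4}$ | $O(T^{1/4})$ |
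| Aligned | $\Theta(T^{-1/2}+\tau/T)$ | $\Theta(T^{1/2})$ |

Our main result is the lower bound in the first row. It needs only one client, one global feature, one local feature and a standard regression loss. In the central example, the learner starts at the optimum and every stochastic gradient is unbiased at its evaluation point. The delay nevertheless turns the noise into a steady force that pushes both models away from the optimum.

### 1.1 Related work

Zinkevich et al. (2009), Agarwal and Duchi (2011) and Dekel et al. (2012) studied how smoothness reduces the cost of delay. Arjevani et al. (2020) obtained the additive term $\tau/T$ for quadratics, and Stich and Karimireddy (2020) extended it to general unconstrained problems. Feyzmahdavian et al. (2016) obtained $\tau^2/T$ with constraints. In these works, all coordinates of a stochastic gradient are computed at one point.

Duchi et al. (2015), Mania et al. (2017) and Nadiradze et al. (2021) allow inconsistent views of the parameters. They assume curvature at the optimum or measure progress by the gradient norm, and the inconsistency is again of lower order. The lower bound of Nadiradze et al. uses adversarially perturbed views. Ours uses a fixed delay and i.i.d. data.

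The algorithms closest to the mis-aligned rule are those of Sun et al. (2017), who allow block-dependent delays with exact gradients, and Hu et al. (2019), who prove an $O(1/\sqrt T)$ bound at fixed delay for feature-distributed SGD. We know of no earlier result showing that delay must enter the leading term of such a method on smooth convex i.i.d. losses.

The idea of creating bias from noise with a piecewise quadratic comes from the Local SGD lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022). Their bias displaces the iterate along a curved direction. Ours acts along a nearly flat direction, where its cost is linear in the bias. The mechanism resembles a Brownian ratchet (Reimann, 2002).

## 2 Problem Setting

The server holds a global model $u$, and client $i\in\{1,\dots,P\}$ holds a local model $v_i$. The $t$-th sample of client $i$ defines the loss
$$\ell_{i,t}(u,v_i)=\ell\big(y_{i,t},f(x^g_{i,t};u),f(x^l_{i,t};v_i)\big).$$
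Samples are independent, and each client's samples are identically distributed. All models start at zero and lie in balls of radius $D$. We write $\Pi$ for the projection onto such a ball.

Let $u_t$ and $v_{i,t}$ be the models that have absorbed the samples numbered below $t$, with $u_t=0$ for $t\le1$. Client $i$ has round-trip delay $\tau_i\le\tau$, where $\tau\ge1$, so it predicts with $(u_{t-\tau_i},v_{i,t})$. The average regret is
$$\mathrm{Reg}=\mathbb E\Big[\frac1{PT}\sum_{i=1}^P\sum_{t=1}^T\ell_{i,t}(u_{t-\tau_i},v_{i,t})-\ell_{i,t}(u_*,v_{i,*})\Big],$$
where the comparator minimizes the total expected loss over the balls.

In ALW's notation with a common uplink delay $\alpha$, we have $u_t=w^g_{t+\alpha}$. Unequal uplink delays $\alpha_i$ give the same recursions if client $i$ skips its first $\max_j\alpha_j-\alpha_i$ samples, which costs $O(\tau/T)$.

**More notation and assumptions.** Each loss is jointly convex and has a $\gamma$-Lipschitz gradient on the whole space. On the balls, it takes values in $[0,1]$, and its gradient has norm at most $G$ and variance at most $\sigma^2$. The global and local partial gradients are $\nabla^g$ and $\nabla^l$. We write $r_+=\max\{r,0\}$ and $\Lambda=1+\log T$.

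**Example 1 (Quantile Huber regression).** Let
$$\varphi(r)=\tfrac12(r^2+r_+^2).$$
Let $H=\varphi/3$ on $[-1,1]$, and continue $H$ along its tangents outside this interval. This is the quantile Huber loss at level $2/3$ (see Dabney et al., 2018). Take $P=D=1$, scalar models, and the loss $H(x^gu+x^lv-y)$, where $\|(x^g,x^l)\|\le\frac12$ and $y\in[0,2]$.

We denote by $\mathcal H_b$ the class of instances in which each round's loss is the average of $b$ i.i.d. examples of this kind. These instances satisfy our assumptions with $\gamma=G=1$ and $\sigma=b^{-1/2}$. The case $b=1$ is ordinary online regression.

## 3 Algorithms

We study the two rules from Section 3.2.1 of ALW, with the projection used in their final algorithm. Both update the clients by
$$v_{i,t+1}=\Pi\big(v_{i,t}-\eta_l\nabla^l\ell_{i,t}(u_{t-\tau_i},v_{i,t})\big).\tag{1}$$
The **mis-aligned** server uses its newest model:
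$$u_{t+1}=\Pi\Big(u_t-\frac{\eta_g}P\sum_i\nabla^g\ell_{i,t}(u_t,v_{i,t})\Big).\tag{2}$$
The **aligned** server uses the model that the client used:
$$u_{t+1}=\Pi\Big(u_t-\frac{\eta_g}P\sum_i\nabla^g\ell_{i,t}(u_{t-\tau_i},v_{i,t})\Big).\tag{3}$$

### 3.1 The mis-aligned rule

We first describe the obstruction informally.

**Example 2 (Noise becomes drift).** Consider one client with loss $\varphi(u-v)-\xi_t(u+v)$, where $\xi_t$ is centered noise. Let both step sizes equal $\eta\ll1/\tau$. The noise moves $u_t$ and $v_t$ together, so $z=u_t-v_t$ changes slowly.

The server pushes $u$ with force $-\varphi'(z)$. The client pushes $v$ with force $\varphi'(z-S)$, where $S=u_t-u_{t-\tau}$ is approximately a centered random walk of size $\eta\sqrt\tau$. The function $\varphi'$ is convex with a kink at zero, and $z$ stays within $O(\eta\sqrt\tau)$ of the kink. The two forces therefore fail to cancel by order $\eta\sqrt\tau$.

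Both models then drift along the line $u=v$, although the expected loss is constant on it. Balancing this bias against the optimization error $1/(\eta T)$ suggests the rate $\tau^{1/4}/\sqrt T$.

The next theorem establishes this rate for all constant step sizes, including very unequal ones.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all integers $\tau,T,b\ge1$ and all $\eta_g,\eta_l>0$, there is an instance in $\mathcal H_b$ on which the mis-aligned rule with delay $\tau$ has*
$$\mathrm{Reg}\ge c\min\Big\{1,\ \frac{\sqrt\sigma\,\tau^{1/4}}{\sqrt T}+\frac\tau T\Big\},\qquad\sigma=b^{-1/2}.$$
*If $b=1$, $\eta_g=\eta_l=T^{-1/2}$ and $1/c\le\tau\le\sqrt T$, there is an instance with $\mathrm{Reg}\ge c\sqrt{\tau/T}$.*

Hence no analysis can extend ALW's Theorem 2 to this rule. With the usual step size $T^{-1/2}$, the rule attains only the adversarial rate. The best tuning attains the first bound of Theorem 1.

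**Theorem 2.** *For any $P$, the mis-aligned rule with $\eta_g=\eta_l=\eta\le1/(18\gamma\tau\sqrt\Lambda)$ satisfies*
$$\mathrm{Reg}=O\Big(\frac{D^2}{\eta T}+\eta\sigma^2+\gamma D\eta\sigma\sqrt\tau+\frac{(\gamma D^2+GD)\tau\sqrt\Lambda}T\Big).$$
*The best such $\eta$ gives*
$$\mathrm{Reg}=O\Big(\frac{\sigma D+\sqrt{\gamma D^3\sigma}\,\tau^{1/4}}{\sqrt T}+\frac{(\gamma D^2+GD)\tau\sqrt\Lambda}T\Big).$$

For $D=\gamma=G=1$ and $\sigma\le1$, the two theorems agree in $\sigma$, $\tau$ and $T$, except for the factor $\sqrt\Lambda$ on $\tau/T$. The leading term scales as $\sqrt\sigma$ rather than $\sigma$. When the noise is small, even one round of delay therefore costs more than a constant factor.

### 3.2 The aligned rule

Rule (3) uses older information than rule (2), but it makes the two forces in Example 2 cancel exactly. It needs no artificial delay on the client side.

**Theorem 3.** *Suppose $\|u_*\|\le D_g$ and $\frac1P\sum_i\|v_{i,*}\|^2\le D_l^2$, where $D_g,D_l\in(0,D]$. With suitable constant step sizes, the aligned rule satisfies*
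$$\mathrm{Reg}=O\Bigg(\sqrt{\frac{(D_g^2+PD_l^2)\sigma^2}{PT}}+\frac{(\gamma D^2+GD)\tau}T\Bigg).$$

This keeps ALW's leading term and removes their term of order $(\tau/T)^{2/3}$. The order $\tau/T$ is unavoidable, because the first $\tau$ predictions use the initial global model.

### 3.3 Separate samples

Example 2 relies on both sides receiving the same noise. One might try to repair the mis-aligned rule by using independent samples in (1) and (2). This does not recover Theorem 3.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For $T^{1/4}\le\tau\le T$ and all $\eta_g,\eta_l>0$, there is an instance with scalar models and $P=D=\gamma=G=\sigma=1$ on which the mis-aligned rule has*
$$\mathrm{Reg}\ge c\,\tau^{2/5}T^{-3/5}.$$
*One partial gradient of this instance is deterministic, so the bound holds whether or not the two sides share samples.*

For example, at $\tau=\sqrt T$ the regret is $\Omega(T^{-2/5})$, while the aligned rule achieves $O(T^{-1/2})$.

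## 4 The effect of mini-batches

ALW reduce communication by updating once per batch. Let $D=\gamma=G=1$, let single examples have gradient variance at most one, and let the batch size $b$ divide $T$. The batched problem has $T/b$ rounds, variance at most $1/b$ and delay $\lceil\tau/b\rceil$.

Substituting these values into Theorem 1 gives, for every choice of step sizes, an instance on which the mis-aligned rule has
$$\mathrm{Reg}=\Omega\Big(\min\Big\{1,\ \frac{(\tau+b)^{1/4}}{\sqrt T}+\frac{\tau+b}T\Big\}\Big).$$
Theorem 2 matches the first term in the sum. Batches shorter than the delay thus leave the leading term unchanged, and longer batches increase it. Pausing after each batch until all messages arrive avoids this, but then the updates are aligned.

For the aligned rule, Theorem 3 gives $O(1/\sqrt T+(\tau+b)/T)$. If $\tau\le\sqrt T$, then $O(\sqrt T)$ downloads of the global model suffice for regret $O(1/\sqrt T)$.

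## 5 Conclusion

Misalignment costs a factor of order $\tau^{1/4}$ in the leading term of the worst-case regret. Aligning the server's gradient removes this cost.

Our lower bounds concern constant step sizes, on which the hard instance depends, and we have not optimized their absolute constants. They use a loss whose curvature jumps, so they make no claim about the squared loss. We leave open the sharp dependence on $P$ and whether Theorem 4 is tight.

# Appendix

The appendix has three parts:

- A. The lower bound for the mis-aligned rule (Theorem 1)
- B. The upper bounds (Theorems 2 and 3)
- C. The lower bound for separate samples (Theorem 4)

## A Proofs for Theorem 1 (mis-aligned rule)

Here $P=D=1$ and $\sigma=b^{-1/2}$. Put $\eta=\min\{\eta_g,\eta_l\}$ and $\bar\eta=\max\{\eta_g,\eta_l\}$. For a real random variable, write $\|X\|=(\mathbb EX^2)^{1/2}$. We fix a sufficiently small absolute constant $\varepsilon$, and then a sufficiently large absolute constant $K$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on neither.

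Let $p=37^{-2}$. Let $\Xi_k$ be $(kp)^{-1/2}$ times a sum of $k$ independent variables, each equal to $\pm1$ with probability $p/2$ per sign and to $0$ otherwise. Then $\|\Xi_k\|=1$ and
$$c_*:=\inf_{k\ge1}\mathbb E(\Xi_k-36)_+>0.\tag{4}$$
Indeed, each term is positive because $\Xi_k$ can equal $37\sqrt k$, and the limit inferior is positive by the central limit theorem.

**Definition 1.** Let $(c_t,c_t',\xi_t)_{t\ge1}$ be i.i.d. triples. The variables $c_t,c_t'$ lie in $[0,3]$ and have mean one. The variable $\xi_t$ has the law of $\Xi_b$ and is symmetric conditionally on $(c_t,c_t')$. Let $w$ denote whichever of $u,v$ has the smaller step size, choosing $u$ in a tie. For $\lambda,\delta,h>0$ and $\theta\in\{0,1\}$, define on $[-1,1]^2$
$$\ell_t(u,v)=\lambda c_t\varphi(u-v)+\delta c_t'\varphi(w)-h\xi_t\Big(\frac u{\eta_g}+\frac{\theta v}{\eta_l}\Big)+\text{const}_t.\tag{5}$$
Set
$$A=\lambda\eta_g,\quad B=\lambda\eta_l,\quad m=\min\{A,B\},\quad s=\delta/\lambda,\quad N=T-\tau,$$
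and write $\langle X_t\rangle=\frac1N\sum_{t=1}^N\mathbb EX_t$.

The expected loss is minimized at the origin. Since $\varphi(w)\ge w^2/2$,
$$\mathrm{Reg}\ge\frac{\delta N}{2T}\langle w_t^2\rangle.\tag{6}$$
Let $z_t=u_t-v_t$ and $\hat z_t=u_{t-\tau}-v_t$. The mis-aligned rule, which we run for all $t\ge1$, becomes
$$\begin{aligned}u_{t+1}&=\Pi(u_t+d_t+h\xi_t),&d_t&=-Ac_t\varphi'(z_t)+r_t,\\ v_{t+1}&=\Pi(v_t+e_t+\theta h\xi_t),&e_t&=Bc_t\varphi'(\hat z_t)+r_t'.\end{aligned}\tag{7}$$
Of $r_t$ and $r_t'$, the one belonging to $w$ equals $-msc_t'\varphi'(w_t)$ and the other is zero. Thus $|r_t|+|r_t'|\le6ms|w_t|$.

Let $Z,\hat Z,\bar d,\bar e$ be the suprema over $t$ of $\|z_t\|,\|\hat z_t\|,\|d_t\|,\|e_t\|$. All four are finite. Let $\mathcal F_t$ be generated by all the pairs $(c_j,c_j')$ and by $\xi_1,\dots,\xi_{t-1}$. Then $u_t,v_t,d_t,e_t$ are $\mathcal F_t$-measurable, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$.

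In Lemmas 2–4 we assume
$$A+B\le\tfrac16,\qquad m\tau\le\varepsilon,\qquad s\le\varepsilon m\tau,\qquad msN\ge1/\varepsilon.\tag{8}$$
Under (8), if $\mathbb E|X_t|=O(1)$, then shifting time by $O(1/m)$ rounds or dropping the first $\tau$ terms changes $\langle X_t\rangle$ by $O(\varepsilon s)$. We use this without further comment.

We consider two regimes, both with $h=s/\sqrt\tau$:

- **Regime I (slow client):** $\theta=1$ and $B\tau\le\varepsilon$.
- **Regime II (fast client):** $\theta=0$ and $B\tau\ge1/\varepsilon$. Here $m=A$ and $w=u$.

We begin by bounding the movement of the iterates.

**Lemma 1.** *We have $\|u_{t+k}-u_t\|\le h\sqrt k+k\bar d$. The probability that the projection of $u$ is active in one of the rounds $t,\dots,t+k-1$ is $O(\mathbb Eu_t^2+h^2k+k^2\bar d^2)$. The same statements hold for $v$, with $\theta h$ and $\bar e$ in place of $h$ and $\bar d$.*

*Proof.* Projection does not increase the distance to $u_t$, so
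$$\|u_{j+1}-u_t\|^2\le(\|u_j-u_t\|+\bar d)^2+h^2\qquad(j\ge t).$$
The first claim follows by induction. An active projection requires
$$|u_t|+\sum_{j=t}^{t+k-1}|d_j|+\max_{l\le k}\Big|h\sum_{j=t}^{t+l-1}\xi_j\Big|>1.$$
Markov's inequality and Doob's $L^2$ inequality give the second claim. The proof for $v$ is identical. ∎

**Lemma 2.** *In both regimes, $Z\le36s$ and $\tau\bar d=O(\varepsilon s)$. In Regime I, $\hat Z=O(s)$ and $\tau\bar e=O(\varepsilon s)$. In Regime II, $\hat Z=O(\sqrt\varepsilon s)$.*

*Proof.* The function $\varphi'$ is 2-Lipschitz, and $\varphi'(x)\in\{x,2x\}$. If $0\le\kappa\le\frac16$ and $X$ is independent of $c_t$, it follows that
$$\|X-\kappa c_t\varphi'(X)\|\le\|1-\kappa c_t\|\,\|X\|\le(1-\kappa/2)\|X\|.\tag{9}$$

*Regime I.* Put $\kappa=A+B$ and $U=\sup_t\|u_t-u_{t-\tau}\|$. The two models receive the same noise, so $|z_{t+1}|\le|z_t+d_t-e_t|$. By (9) and $z_1=0$,
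$$Z\le(1-\kappa/2)Z+6BU+6ms.$$
Since $AB/\kappa\le m$, this gives $Z\le12(U+s)$ and $AZ\le12m(U+s)$. Hence
$$\bar d\le6AZ+6ms\le78m(U+s).$$
Lemma 1 now yields $U\le s+78\varepsilon(U+s)$, so $U\le2s$. The claims follow, using $\hat Z\le Z+U$ and $\bar e\le6B\hat Z+6ms$.

*Regime II.* Here $\hat z_t=0$ for $t\le\tau+1$. For $t>\tau$,
$$|\hat z_{t+1}|\le|\hat z_t-e_t+d_{t-\tau}+h\xi_{t-\tau}|.\tag{10}$$
Because $\theta=0$, every term on the right except the last is $\mathcal F_{t-\tau}$-measurable. By (9) and convexity of the square,
$$\hat Z^2\le\big((1-B/2)\hat Z+\bar d\big)^2+h^2\le(1-B/2)\hat Z^2+2\bar d^2/B+h^2.$$
Therefore
$$\hat Z\le2\bar d/B+2h/\sqrt B\le2\varepsilon\tau\bar d+2\sqrt\varepsilon s.$$
We also have $\tau\bar d\le6\varepsilon(Z+s)$, and Lemma 1 gives $Z\le\hat Z+s+\tau\bar d$. Together these imply $Z\le2s$, and the other claims follow. ∎

Next we show that if the models stay near the optimum, the force on each must average out. Let $\psi(x)=\frac2\pi\sin\frac{\pi x}2$ on $[-1,1]$, extended continuously by constants. Then $\psi\circ\Pi=\psi$, $\psi'(0)=1$, and $\psi'$ is bounded and Lipschitz.

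**Lemma 3.** *Suppose that (8) holds, $\langle w_t^2\rangle\le\varepsilon$, and $Z^2+\hat Z^2+h^2/m=O(\varepsilon s)$. Then $\langle u_t^2+v_t^2\rangle=O(\varepsilon)$ and*
$$\langle\psi'(u_t)\varphi'(z_t)\rangle=O(\sqrt\varepsilon s),\qquad\langle\psi'(v_t)\varphi'(\hat z_t)\rangle=O(\sqrt\varepsilon s).$$

*Proof.* The first claim follows from $|u_t|,|v_t|\le|w_t|+|z_t|$. Taylor's theorem and (7) give
$$\mathbb E[\psi(u_{t+1})-\psi(u_t)]=-A\,\mathbb E[\psi'(u_t)\varphi'(z_t)]+O\big(ms\mathbb E|w_t|+A^2Z^2+m^2s^2+h^2\big).$$
The left side averages to $O(1/N)$. Dividing by $A\ge m$ and using the hypotheses gives the bound for $u$. The same calculation with $B$ and $\hat Z$ gives the bound for $v$. ∎

The following lemma shows that the two forces cannot both average out.

**Lemma 4.** *In both regimes, $\langle w_t^2\rangle>\varepsilon$.*

*Proof.* Suppose otherwise. Lemma 3 applies, by Lemma 2 and $h^2/m=s^2/(m\tau)\le\varepsilon s$. Since $|\psi'(x)-1|=O(|x|)$ and $Z,\hat Z=O(s)$, Cauchy–Schwarz gives
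$$\langle\varphi'(z_t)\rangle=O(\sqrt\varepsilon s),\qquad\langle\varphi'(\hat z_t)\rangle=O(\sqrt\varepsilon s).\tag{11}$$

Write $X_t\approx Y_t$ if $\langle|X_t-Y_t|\rangle=O(\sqrt\varepsilon s)$. For $t>\tau$, let $S_t=h\sum_j\xi_j$, where sums in this proof run over $t-\tau\le j<t$. The variable $S_t$ is symmetric, is independent of $z_{t-\tau}$, and has the law of $s\,\Xi_{b\tau}$.

Let $E_t$ be the event that no projection is active in these rounds. In Regime II we require this only for $u$. Lemmas 1–3 give $\langle\mathbf 1_{E_t^c}\rangle=O(\varepsilon)$. By Cauchy–Schwarz, $X_t\mathbf 1_{E_t^c}\approx0$ whenever $\sup_t\|X_t\|=O(s)$.

*Regime I.* On $E_t$,
$$z_t=z_{t-\tau}+\sum_j(d_j-e_j),\qquad\hat z_t=z_{t-\tau}-S_t-\sum_je_j.$$
Lemma 2 therefore gives $z_t\approx z_{t-\tau}$ and $\hat z_t\approx z_{t-\tau}-S_t$. For fixed $x$, symmetry gives
$$\mathbb E\varphi'(x-S_t)-\varphi'(x)=\mathbb E(x-S_t)_+-x_+=\mathbb E(S_t-|x|)_+.$$
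The last expression is convex and nonincreasing as a function of $|x|$, and $\mathbb E|z_{t-\tau}|\le36s$. Jensen's inequality and (4) yield
$$\langle\varphi'(\hat z_t)-\varphi'(z_t)\rangle\ge c_*s-O(\sqrt\varepsilon s).$$
This contradicts (11) for small $\varepsilon$.

*Regime II.* On $E_t$ we have $z_t=\hat z_t+S_t+\sum_jd_j$, so Lemma 2 gives $z_t\approx S_t$. But $\mathbb E\varphi'(S_t)=\mathbb E(S_t)_+\ge c_*s$, which again contradicts (11). ∎

We now choose the parameters and realize (5) as a regression problem.

**Lemma 5.** *Suppose that*
$$\bar\eta\le48,\qquad\tau\le\frac T2,\qquad\frac K{\eta T}\le\delta\le\frac1K\min\Big\{\eta\sigma\sqrt\tau,\ \frac\sigma{\sqrt\tau},\ \frac1{\eta\tau}\Big\}.\tag{12}$$
*Then some instance in $\mathcal H_b$ has $\mathrm{Reg}\ge\varepsilon\delta/4$.*

*Proof.* Let $\lambda_0=\varepsilon\min\{1,1/(\eta\tau)\}$. If $\lambda_0\eta_l\tau\ge1/\varepsilon$, take $\lambda=\lambda_0$ and use Regime II. Otherwise take $\lambda=\varepsilon^2\lambda_0$ and use Regime I.

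In both cases $A+B\le96\varepsilon$, $m\tau\le\varepsilon$ and $msN=\eta\delta N\ge K/2$. Moreover,
$$\frac s{m\tau}\le\varepsilon^{-6}\max\Big\{\frac\delta{\eta\tau},\delta\eta\tau\Big\}\le\frac{\varepsilon^{-6}}K,\qquad\frac h\eta\le\varepsilon^{-3}\max\Big\{\frac\delta{\eta\sqrt\tau},\delta\sqrt\tau\Big\}\le\frac{\varepsilon^{-3}\sigma}K.$$
So (8) holds for large $K$. Draw each example from the following table.

| Probability | $(x^g,x^l)$ | $y$ | Loss on $[-1,1]^2$ |
|---|---|---|---|
| $1/3$ | $3\sqrt\lambda\,(1,-1)$ | $0$ | $3\lambda\varphi(u-v)$ |
| $1/3$ | $3\sqrt\delta$ for $w$, zero for the other model | $0$ | $3\delta\varphi(w)$ |
| $p/2$ per sign | $\pm3h\sqrt{b/p}\,(1/\eta_g,\theta/\eta_l)$ | $2$ | $\frac12\mp h\sqrt{b/p}\,(u/\eta_g+\theta v/\eta_l)$ |
| remainder | $(0,0)$ | $0$ | $0$ |

All feature vectors have norm at most $\frac12$, because $\lambda\le\varepsilon$, $\delta\le1/K$ and $h\sqrt b/\eta\le\varepsilon^{-3}/K$. The average of $b$ such losses satisfies Definition 1. Lemma 4 and (6) finish the proof. ∎

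The remaining step sizes fail on simpler instances.

**Lemma 6.** *Suppose that $\delta\ge K\tau/T$ and $\delta^2T\le\sigma\sqrt\tau$. Then either (12) holds, or $\mathrm{Reg}=\Omega(\delta/K)$ on an instance in $\mathcal H_b$ whose loss depends on only one of the two models.*

*Proof.* The hypotheses imply $\delta\sqrt\tau\le\sigma/K$. In particular, $\delta\le1/K$ and $\tau\le T/2$. In each case below, $w$ denotes the model on which the loss depends. The other feature is zero.

*Case 1: $\eta<K/(\delta T)$.* Let $w$ have the smaller step size, and put $\mu=\delta/(2K)$. Feature $3\mu$ and label $2$ give the loss $\frac12-\mu w$. Then $w_t\le\eta\mu T\le\frac12$ for $t\le T$, so $\mathrm{Reg}\ge\mu/2$.

*Case 2: $\bar\eta>48$.* Let $w$ have the larger step size. Feature $\frac12$ and label $\frac14$ give the loss $\varphi(w-\frac12)/12$. All iterates lie in $\{-1,0,1\}$, so $\mathrm{Reg}\ge1/96$.

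*Case 3: $1/(K\tau\delta)<\bar\eta\le48$.* Let $w$ have the larger step size, and put $h^2=\bar\eta\delta$. Then $h/\bar\eta\le\sigma/\sqrt K$. Use the table above with zero features in the first row and feature $\pm3h\sqrt{b/p}/\bar\eta$ for $w$ in the third. This is an instance in $\mathcal H_b$, with
$$w_{t+1}=\Pi\big(w_t-h^2c_t'\varphi'(w_t)+h\xi_t\big).$$
For large $K$, we have $|h\xi_t|\le\frac18$ and $6h^2\le1$.

Let $\chi(x)=1-\cos\pi x$ on $[-1,1]$, and let $\chi=2$ elsewhere. Then $\chi\circ\Pi=\chi$, the derivative $\chi'$ is Lipschitz with $\chi'(0)=0$, and $\chi''\ge2$ on $[-\frac14,\frac14]$. The drift moves $w_t$ toward zero and lowers $\chi$ by $O(h^2w_t^2)$. In expectation, the noise then raises $\chi$ by at least $h^2$ if $|w_t|\le\frac18$, and lowers it by at most $O(h^2)$ otherwise. Hence
$$\mathbb E[\chi(w_{t+1})-\chi(w_t)]\ge h^2\big(1-O(\mathbb Ew_t^2)\big).$$
Since $h^2N\ge T/(2K\tau)\ge1/(2\delta)\ge K/2$, summing over $t\le N$ gives $\langle w_t^2\rangle=\Omega(1)$. As in (6), $\mathrm{Reg}=\Omega(\delta)$.

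If none of the cases applies, then $\eta\ge K/(\delta T)\ge K\delta/(\sigma\sqrt\tau)$ and $\bar\eta\le\min\{48,1/(K\tau\delta)\}$. So (12) holds. ∎

**Proof of Theorem 1.** Let $\delta=(\sigma\sqrt\tau/T)^{1/2}$. The deterministic loss $\frac12-u/6$ belongs to $\mathcal H_b$ and gives
$$\mathrm{Reg}\ge\tfrac16\min\{1,\tau/T\}.\tag{13}$$
This proves the first claim when $\delta<K\tau/T$. Otherwise Lemmas 5 and 6 prove it.

For the second claim, take $\delta=\sqrt{\tau/T}/K$. Condition (12) holds for $\sigma=1$, $\eta=\bar\eta=T^{-1/2}$ and $K^4\le\tau\le\sqrt T$, so Lemma 5 applies. ∎

## B Proofs for Theorems 2 and 3 (upper bounds)

In this section $\|\cdot\|$ is the Euclidean norm. Let $L_i=\mathbb E\ell_{i,t}$. For $x=(u,v_1,\dots,v_P)$, define $L(x)=\frac1P\sum_iL_i(u,v_i)$ and
$$|x|^2=\|u\|^2+\frac1P\sum_i\|v_i\|^2,\qquad|x|_\eta^2=\frac{\|u\|^2}{\eta_g}+\frac1P\sum_i\frac{\|v_i\|^2}{\eta_l}.$$
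Then $|x|^2\le\bar\eta|x|_\eta^2$, where $\bar\eta=\max\{\eta_g,\eta_l\}$. Also put
$$g_t=\mathbb EL(x_t)-L(x_*)\in[0,3GD],\qquad\Gamma=\sum_{t=1}^{T+1}g_t,\qquad\nu=\sigma^2\Big(\frac{\eta_g}P+\eta_l\Big),$$
$$\rho_t^2=\frac1P\sum_i\|u_t-u_{t-\tau_i}\|^2,\qquad R_t=\mathbb E\big[\rho_t^2+|x_{t+1}-x_t|^2\big].$$
Let $\iota=1$ for the mis-aligned rule and $\iota=0$ for the aligned rule. The first lemma is the usual one-step argument, as in Agarwal and Duchi (2011) and ALW.

**Lemma 7.** *If $x$ is feasible and is determined by the samples numbered below $t$, then*
$$\mathbb E[L(x_{t+1})-L(x)]\le\tfrac12\mathbb E\big[|x_t-x|_\eta^2-|x_{t+1}-x|_\eta^2\big]+\frac\nu2+\gamma R_t+\iota\gamma\,\mathbb E\big[\rho_t\|u_{t+1}-u\|\big].$$

*Proof.* For any feasible $w^\circ$, a projected step $w'=\Pi(w-a\hat g)$ satisfies
$$2a\,\hat g\cdot(w'-w^\circ)\le\|w-w^\circ\|^2-\|w'-w^\circ\|^2-\|w'-w\|^2.$$
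Let $\bar g$ be the conditional mean of $\hat g$. Then $(\bar g-\hat g)\cdot(w-w^\circ)$ has mean zero, and
$$(\bar g-\hat g)\cdot(w'-w)\le\frac a2\|\bar g-\hat g\|^2+\frac{\|w'-w\|^2}{2a}.$$
Apply these facts to the server, whose gradient has variance at most $\sigma^2/P$, and to each client with weight $1/P$. This gives the first two terms.

For the mis-aligned rule, the server's mean gradient differs from $\frac1P\sum_i\nabla^gL_i(u_{t-\tau_i},v_{i,t})$ by at most $\gamma\rho_t$ in norm. This gives the last term.

Finally, convexity and smoothness imply
$$L_i(q')-L_i(q)\le\nabla L_i(\hat q)\cdot(q'-q)+\tfrac\gamma2\|q'-\hat q\|^2.$$
Use $q'=(u_{t+1},v_{i,t+1})$, $q=(u,v_i)$ and $\hat q=(u_{t-\tau_i},v_{i,t})$. After averaging over $i$ and taking expectations, the quadratic term is at most $\gamma R_t$. ∎

Next we bound the displacement over $\tau$ rounds by using an earlier iterate as the comparator. Set $x_t=0$ for $t\le1$ and $x_t=x_{T+1}$ for $t>T$. For $n\ge\tau$, define
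$$\omega_t=\frac{\min\{\max\{t,\tau\},n\}}\tau,\qquad M_n=\max_{1\le k\le\tau}\sum_{t\in\mathbb Z}\omega_t\,\mathbb E|x_{t+k}-x_t|^2.$$
The weights are nondecreasing, and $\omega_{t+\tau}\le\omega_t+1\le2\omega_t$. Consequently,
$$\sum_{t=1}^T\omega_t\mathbb E\rho_t^2\le2M_n,\qquad\sum_{t=1}^T\omega_tR_t\le3M_n.\tag{14}$$

**Lemma 8.** *If $\bar\eta\gamma\tau\le1/18$, then both rules satisfy*
$$M_n=O\big(\tau D^2+\bar\eta\tau^2GD+\bar\eta\nu nT+\mathbf 1\{n>\tau\}\,\bar\eta\tau\Gamma\big).$$

*Proof.* Fix $1\le t\le T$ and $1\le k\le\tau$. Sum Lemma 7 with $x=x_t$ over the rounds $j=t,\dots,\min\{t+k-1,T\}$. This gives
$$\frac{\mathbb E|x_{t+k}-x_t|^2}{2\bar\eta}\le\sum_j\Big(g_t-g_{j+1}+\frac\nu2+\gamma R_j+\frac\gamma2\mathbb E\big[\rho_j^2+|x_{j+1}-x_t|^2\big]\Big).$$
Multiply by $\omega_t$ and sum over $t$. For each $1\le l\le k$, summation by parts gives
$$\sum_{t=1}^{T+1-l}\omega_t(g_t-g_{t+l})\le3\tau GD+\mathbf 1\{n>\tau\}\Gamma.$$
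The terms containing $\nu$ sum to at most $\nu nT/2$. By (14), those containing $\gamma$ sum to at most $\frac92\gamma\tau M_n$. The indices $t\le0$ contribute at most $8\tau D^2$ to $M_n$. Thus $M_n$ is at most the claimed expression plus $9\bar\eta\gamma\tau M_n\le M_n/2$. ∎

The last lemma passes from the iterates to the pairs used for prediction.

**Lemma 9.** $T\cdot\mathrm{Reg}\le2\Gamma+2\gamma M_\tau+GD\tau$.

*Proof.* Write $L_i-L_i(u_*,v_{i,*})=J_i+Q_i$, where $J_i$ is the first-order Taylor term at the comparator. The remainder $Q_i$ is nonnegative and $\gamma$-smooth, so $\|\nabla Q_i\|^2\le2\gamma Q_i$. It follows that
$$Q_i(u_{t-\tau_i},v_{i,t})\le2Q_i(u_t,v_{i,t})+\gamma\|u_t-u_{t-\tau_i}\|^2.$$
By telescoping, replacing $u_{t-\tau_i}$ with $u_t$ changes $\sum_tJ_i$ by at most $GD\tau$. Optimality of $x_*$ gives $\sum_iJ_i(u_t,v_{i,t})\ge0$. Hence $\frac1P\sum_i(J_i+2Q_i)$, evaluated at $x_t$, is at most $2(L(x_t)-L(x_*))$. Sum over $t$ and apply (14). ∎

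**Proof of Theorems 2 and 3.** Let $C=\gamma D^2+GD$. For $n=\tau$, all weights equal one, and Lemma 8 gives $\gamma M_\tau=O(C\tau+\nu T)$. Summing Lemma 7 with $x=x_*$ yields
$$\Gamma\le O\big(|x_*|_\eta^2+\nu T+C\tau\big)+2\iota\gamma D\sum_{t=1}^T\mathbb E\rho_t.\tag{15}$$
For the aligned rule the last term vanishes. Theorem 3 follows from Lemma 9 with
$$\eta_g=\min\Big\{\frac{D_g\sqrt P}{\sigma\sqrt T},\frac1{18\gamma\tau}\Big\},\qquad\eta_l=\min\Big\{\frac{D_l}{\sigma\sqrt T},\frac1{18\gamma\tau}\Big\}.$$

For Theorem 2, take $n=\max\{\tau,T/\Lambda\}$. Then $\sum_{t=1}^T1/\omega_t\le2\tau\Lambda$. Cauchy–Schwarz and (14) give $\sum_t\mathbb E\rho_t\le2\sqrt{\tau\Lambda M_n}$. Apply Lemma 8, using $n\le\tau+T/\Lambda$, $\nu\le2\eta\sigma^2$ and $\eta\gamma\tau\sqrt\Lambda\le1$, to obtain
$$\gamma D\sum_t\mathbb E\rho_t=O\Big(C\tau\sqrt\Lambda+\gamma DT\eta\sigma\sqrt\tau+\sqrt{C\tau\sqrt\Lambda\,(\nu T+\Gamma)}\Big).$$
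Substitute this into (15), and absorb $\Gamma$ into the left side by the AM–GM inequality. Since $|x_*|_\eta^2\le2D^2/\eta$, Lemma 9 gives the first bound of Theorem 2. The second follows by taking
$$\eta=\min\Bigg\{\frac D{\sqrt{T(\sigma^2+\gamma D\sigma\sqrt\tau)}},\ \frac1{18\gamma\tau\sqrt\Lambda}\Bigg\}.\qquad∎$$

## C Proofs for Theorem 4 (separate samples)

We return to the notation of Appendix A, with $b=1$, $\theta=0$ and $c_t=c_t'=1$. The local gradient of (5) is then deterministic. Regime II is still available. We replace Regime I with the following one.

- **Regime III:** $A\le B$, $\ B\tau\le\varepsilon$, $\ h=s/(\tau\sqrt B)$ and $s\le\varepsilon(m\tau)^2$.

**Lemma 10.** *Under (8), Regime III also has $\langle w_t^2\rangle>\varepsilon$.*

*Proof.* Let $\rho=h/\sqrt B$, so that $s=B\tau\rho\le\varepsilon\rho$. The last condition of the regime gives $\rho^2\le\varepsilon s$ and $h^2/m\le\varepsilon s$. Put $W_t=v_{t+\tau}-v_t$. Then
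$$\hat z_{t+\tau}=z_t-W_t,\qquad\|W_t\|\le2B\tau\hat Z.$$

*Moments.* In (10), the term $d_{t-\tau}$ differs from $-A\varphi'(\hat z_t)$ by at most $B(4\varepsilon\hat Z+2s)$ in $L^2$. Therefore
$$\hat Z^2\le\big((1-B)\hat Z+B(4\varepsilon\hat Z+2s)\big)^2+h^2\le(1-B)\hat Z^2+B(4\varepsilon\hat Z+2s)^2+B\rho^2.$$
It follows that $\hat Z\le2\rho$, $Z\le3\rho$, $\|W_t\|\le4s$ and $\bar d+\bar e=O(B\rho)$.

*Balance of forces.* Suppose $\langle w_t^2\rangle\le\varepsilon$, so that Lemma 3 applies. Shift its estimate for $v$ by $\tau$ rounds. Since $u_t-v_{t+\tau}=\hat z_{t+\tau}$, replacing $\psi'(v_{t+\tau})$ with $\psi'(u_t)$ costs $O(\rho^2)$. Subtracting the two estimates gives
$$\big\langle\psi'(u_t)\big(\varphi'(z_t)-\varphi'(z_t-W_t)\big)\big\rangle=O(\sqrt\varepsilon s).$$
The difference in parentheses has $L^2$ norm $O(s)$, so we may replace $\psi'(u_t)$ with $1$. Now $\varphi'(x)=(3x+|x|)/2$, and $\langle W_t\rangle=O(\tau/N)=O(\varepsilon s)$ by telescoping. Hence
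$$\langle|z_t|-|z_t-W_t|\rangle=O(\sqrt\varepsilon s).\tag{16}$$

For $t\le j<t+\tau$, Lemma 1 gives
$$\|\hat z_j-z_t\|\le h\sqrt\tau+\tau(\bar d+\bar e)=O(\sqrt\varepsilon\rho).$$
Unless a projection is active in these rounds, $W_t=B\sum_j\varphi'(\hat z_j)$. By Lemmas 1 and 3, the exceptional event has average probability $O(\varepsilon)$. As in Lemma 4, we conclude that $W_t\approx B\tau\varphi'(z_t)$. Since
$$|x|-|x-B\tau\varphi'(x)|\ge B\tau|x|,$$
equation (16) forces $\langle|z_t|\rangle=O(\sqrt\varepsilon\rho)$. The same bound then holds for $\langle|\hat z_t|\rangle$.

*Contradiction with the noise.* Let $k=\lceil1/B\rceil$ and $V_t=h\sum_{j=t}^{t+k-1}\xi_j$, so that $\|V_t\|=O(\rho)$. By Lemmas 1 and 3, outside an event of average probability $O(\varepsilon)$,
$$V_t=z_{t+k}-z_t-\sum_{j=t}^{t+k-1}(d_j-e_j).$$
We have $|d_j|+|e_j|\le2B(|z_j|+|\hat z_j|+s)$. The preceding bounds and Cauchy–Schwarz therefore give $\langle|V_t|\rangle=O(\sqrt\varepsilon\rho)$. But (4) gives $\mathbb E|V_t|\ge c_*h\sqrt k\ge c_*\rho$. This is a contradiction for small $\varepsilon$. ∎

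**Proof of Theorem 4.** Let $\delta=\tau^{2/5}T^{-3/5}$. If $\delta<K\tau/T$, use (13). Otherwise $\tau^3\le T^2$. Together with $\tau\ge T^{1/4}$, this gives
$$1\le\delta^2T\le\sqrt\tau.$$
Each instance in Lemma 6 has one partial gradient equal to zero, so we may assume that (12) holds with $\sigma=1$.

Suppose first that $\eta_g\le\eta_l$. Choose $\lambda$ as in Lemma 5, so that (8) holds. If that choice gives Regime II, apply Lemma 4. Otherwise $\lambda=\varepsilon^3\min\{1,1/(\eta\tau)\}$ and $B\tau\le\varepsilon$, and we set $h=s/(\tau\sqrt B)$. From $\eta\ge K/(\delta T)$ and $\tau^2=\delta^5T^3$, we obtain
$$\tau\eta^{3/2}\ge K^{3/2}\delta,\qquad(\eta\tau)^2\ge K^2\delta^3T\ge K^2\delta.$$
Together with (12), these imply
$$\frac s{(m\tau)^2}=\varepsilon^{-9}\max\Big\{\frac\delta{(\eta\tau)^2},\delta\eta\tau\Big\}\le\frac{\varepsilon^{-9}}K,\qquad\frac h\eta\le\varepsilon^{-9/2}\max\Big\{\frac\delta{\tau\eta^{3/2}},\delta\sqrt\tau\Big\}\le\frac{\varepsilon^{-9/2}}K.$$
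So Regime III holds for large $K$, and Lemma 10 applies.

In either regime, define the loss on the whole plane by (5), with additive constant $\frac12$. It has the form required in Section 2, with constant features and label $\xi_t$. Since $\lambda$, $\delta$ and $h/\eta$ are small, it satisfies all the assumptions. By (6), $\mathrm{Reg}\ge\varepsilon\delta/4$.

Finally, suppose $\eta_l<\eta_g$. Exchange the roles of the two models in the loss, so that the global gradient is deterministic and vanishes at the origin. The sequences $u_t'=v_t$ and $v_t'=u_{t-\tau}$ then satisfy (7) with the step sizes exchanged. The preceding argument gives $\langle v_t^2\rangle>\varepsilon$, and again $\mathrm{Reg}\ge\varepsilon\delta/4$. ∎
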